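\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\title[Outliers with increasingly many spikes]{A short proof of the outlier theorem for unitarily invariant models with increasingly many spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Thompson determined the outliers of $A_N+U_NB_NU_N^*$, with $U_N$ an independent Haar unitary, when the Hermitian matrices $A_N$ and $B_N$ have compactly supported limiting eigenvalue distributions and a growing number of spikes that approach the supports. We give a short proof of this theorem. It uses strong asymptotic freeness for matrices without spikes and the existence of the subordination functions, but no earlier result on spiked models. One Schur complement identity counts the eigenvalues, and monotonicity of the count removes all the spikes of both matrices at once. The method also gives the multiplicative versions of the theorem.
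\end{abstract}
\maketitle

\section{Introduction}

The spectra of two Hermitian matrices do not determine the spectrum of their sum, but they nearly do when the matrices are large and in random relative position. Let $X_N=A_N+U_NB_NU_N^*$, where $U_N$ is an independent Haar unitary, and suppose that the empirical eigenvalue distributions $\mu_{A_N}$ and $\mu_{B_N}$ converge to compactly supported measures $\mu$ and $\nu$. By the work of Voiculescu \cite{V91} and Speicher \cite{S}, $\mu_{X_N}$ converges to the free convolution $\mu\boxplus\nu$. Collins and Male \cite{CM} showed that if all eigenvalues of $A_N$ and $B_N$ approach the respective supports, then all eigenvalues of $X_N$ approach $\supp(\mu\boxplus\nu)$.

An eigenvalue of $A_N$ or $B_N$ that stays outside the support is called a \emph{spike}, and it may create \emph{outliers} of $X_N$. For finitely many spikes, Belinschi, Bercovici, Capitaine and F\'evrier \cite{BBCF} proved that the outliers are the preimages of the spikes under the subordination functions. Thompson \cite{T} extended this to a growing number of spikes that approach the supports. Among related results, Huang \cite{Hu} treated perturbations of rank $o(N)$, and C\'ebron, Dahlqvist and Gabriel \cite{CDG} derived the existence of outliers from conditional freeness.

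The proofs in \cite{BBCF,T} follow the determinant method of \cite{BGN}. They require the limit of a block of the expected resolvent, concentration on the unitary group, and Hurwitz's theorem. The argument is run once for the spikes of $A_N$ and once for those of $B_N$, and a third step handles outliers created by both. In \cite{T} it is preceded by a truncation to finitely many spikes. Weyl's inequality would shorten the truncation, but would leave the rest in place.

We prove Thompson's theorem without any of these steps. At a single real point $x$, a Schur complement identity reduces the number of eigenvalues of $X_N$ above $x$ to the number of negative eigenvalues of
\begin{equation}\label{L}
L(C,D)=\begin{pmatrix}C&I\\ I&D\end{pmatrix},
\end{equation}
where $C$ and $D$ are centered resolvents of the two summands. That number is monotone in $C$ and $D$. Raising or lowering a small fraction of their eigenvalues produces matrices without spikes, and the theorem of Collins and Male applies to those. The number of spikes plays no role, so the eigenvalue statements of \cite[Theorem 2.1]{BBCF} are proved along the way.

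Centered resolvents were used by Haagerup \cite{H} to factor $x-a-b$ for free $a$ and $b$. Lehner \cite[Proposition 4.3]{Le} combined that factorization with a spectral radius formula of Haagerup and Larsen \cite{HL} to locate the spectrum of $a+b$, and his criterion is the variance condition of Proposition \ref{key} below. What we add is the eigenvalue count and the comparison that removes the spikes. The resulting formula is an \emph{exact separation} statement, of the kind known for sample covariance matrices \cite{BS} and deformed Wigner matrices \cite{CDFF}.

\section{Statement of Main Results}

Throughout, $U_N$ is Haar distributed on $\mathrm U(N)$, eigenvalues are counted with multiplicity, and $E_\varepsilon=E+(-\varepsilon,\varepsilon)$. The following theorem is the only fact about random matrices that we use.

\begin{theorem}[Collins and Male]\label{cm}
Let $C_N,D_N$ be deterministic Hermitian matrices whose eigenvalue distributions converge weakly to compactly supported measures $\gamma_1,\gamma_2$, and whose eigenvalues converge uniformly to the respective supports. Let $c,d$ be free selfadjoint elements with distributions $\gamma_1,\gamma_2$ in a $C^*$-algebra with a faithful tracial state. Then, almost surely,
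\[\|P(C_N,U_ND_NU_N^*)\|\longrightarrow\|P(c,d)\|\]
for every noncommutative polynomial $P$.
\end{theorem}

We need it only when both supports are intervals. In that case it is immediate from \cite[Theorem 1.4]{CM}: we may take $C_N,D_N$ diagonal with increasing entries, and this pair has a strong limit because its quantile functions converge uniformly to continuous functions.

Let $\mu,\nu$ be compactly supported probability measures on $\R$; point masses are allowed. Write $G_\mu(z)=\int(z-t)^{-1}d\mu(t)$, $G=G_{\mu\boxplus\nu}$ and $K=\supp(\mu\boxplus\nu)$. The subordination theorem \cite{V93,Bi,BB} provides analytic functions $\omega_1,\omega_2$ on the upper half-plane $\C^+$ such that $\Im\omega_j(z)\ge\Im z$ and
\begin{equation}\label{sub}
G(z)=G_\mu(\omega_1(z))=G_\nu(\omega_2(z)),\qquad \omega_1(z)+\omega_2(z)=z+\frac1{G(z)}.
\end{equation}
They extend meromorphically across $\R\setminus K$ (Lemma \ref{omega}). We can now state the main theorem of \cite{T}.

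\begin{theorem}\label{main}
Assume the following.
\begin{enumerate}[$1$.]
\item The spikes $(\theta_i)$ form a finite or infinite sequence in $\R\setminus\supp(\mu)$. If it is infinite, then $\dist(\theta_i,\supp(\mu))\to0$.
\item The $A_N$ are random $N\times N$ Hermitian matrices such that, almost surely:
\begin{enumerate}[\indent {$-$}]
\item $\mu_{A_N}\to\mu$ weakly;
\item each spike $\theta$ is, for all large $N$, an eigenvalue of $A_N$ of multiplicity $\card\{i:\theta_i=\theta\}$;
\item the eigenvalues of $A_N$ that are not spikes converge uniformly to $\supp(\mu)$.
\end{enumerate}
\item The spikes $(\tau_j)$ and the matrices $B_N$ satisfy the same conditions with respect to $\nu$.
\item The sequence $(U_N)$ is independent of the sequence $(A_N,B_N)$.
\end{enumerate}
Put $X_N=A_N+U_NB_NU_N^*$ and
\[K'=K\cup\bigcup_i\omega_1^{-1}(\{\theta_i\})\cup\bigcup_j\omega_2^{-1}(\{\tau_j\}).\]
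Then:
\begin{enumerate}[\rm(a)]
\item For every $\varepsilon>0$, almost surely $\sigma(X_N)\subset K'_\varepsilon$ for all large $N$.
\item Let $\rho\in K'\setminus K$ and $\varepsilon>0$ satisfy $(\rho-2\varepsilon,\rho+2\varepsilon)\cap K'=\{\rho\}$, and put
\[k=\card\{i:\omega_1(\rho)=\theta_i\},\qquad \ell=\card\{j:\omega_2(\rho)=\tau_j\}.\]
Almost surely, $X_N$ has exactly $k+\ell$ eigenvalues in $(\rho-\varepsilon,\rho+\varepsilon)$ for all large $N$.
\end{enumerate}
\end{theorem}

In \cite[Theorem 2.5]{T} the matrix $A_N$ carries the first $\varphi(N)$ spikes, where $\varphi(N)\to\infty$ and $\varphi(N)/N\to0$, and similarly for $B_N$. The hypotheses above include that setting.

Let $n(H,x)$ denote the number of eigenvalues of a Hermitian matrix $H$ that exceed $x$. We obtain Theorem \ref{main} from the following formula.

\begin{theorem}\label{count}
Let $A_N,B_N$ be deterministic Hermitian matrices with $\mu_{A_N}\to\mu$ and $\mu_{B_N}\to\nu$ weakly. Let $x\in\R\setminus K$ with $G(x)\ne0$, and suppose that
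\begin{equation}\label{gap}
\liminf_{N}\dist(\omega_1(x),\sigma(A_N))>0,\qquad \liminf_{N}\dist(\omega_2(x),\sigma(B_N))>0.
\end{equation}
Then, almost surely for all large $N$, we have $x\notin\sigma(X_N)$ and
\begin{equation}\label{formula}
n(X_N,x)=n(A_N,\omega_1(x))+n(B_N,\omega_2(x))-N\one_{G(x)<0}.
\end{equation}
\end{theorem}

\section{Preliminary Results}

The first lemma is standard; compare \cite[Lemma 3.1]{BBCF}.

\begin{lemma}\label{omega}
The functions $\omega_1,\omega_2$ extend meromorphically across $\R\setminus K$, where they take values in $\R\cup\{\infty\}$. Let $x\in\R\setminus K$.
\begin{enumerate}[\rm(i)]
\item If $\omega_1(x)$ is finite, then $\omega_1'(x)\ge1$ and $\omega_1(x)\notin\supp(\mu)$. The same holds for $\omega_2$ and $\nu$.
\item If $G(x)\neq0$, both $\omega_1(x)$ and $\omega_2(x)$ are finite. If $G(x)=0$, exactly one is infinite.
\end{enumerate}
\end{lemma}

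\begin{proof}
On $\C^+$ we have $|\Im G_\mu(w)|\ge c\,\Im w/(1+|w|^2)$ for some $c>0$. Since $G$ is analytic and real on $\R\setminus K$, the point $\omega_1(z)$ approaches the circle $\R\cup\{\infty\}$ as $z$ approaches a point of $\R\setminus K$. Schwarz reflection gives the extension.

If $\omega_1(x)$ is finite, then $\Im\omega_1(z)\ge\Im z$ gives $\omega_1'(x)\ge1$. So $\omega_1$ has a local inverse, and $G_\mu=G\circ\omega_1^{-1}$ continues analytically with real values across an interval around $\omega_1(x)$. By Stieltjes inversion, $\omega_1(x)\notin\supp(\mu)$.

If $\omega_1(x)=\infty$, then $G(x)=G_\mu(\infty)=0$, and $\omega_2(z)-z=1/G_\mu(\omega_1(z))-\omega_1(z)$ is bounded near $x$. The same arguments apply to $\omega_2$. Conversely, if $G(x)=0$, then $\omega_1+\omega_2$ has a pole at $x$.
\end{proof}

The second lemma is a uniform version of the upper bound in the formula of Haagerup and Larsen \cite[Proposition 4.1]{HL} for the spectral radius of a product of free centered elements.

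\begin{lemma}\label{free}
Given $M>0$ and $0<r<1$, there are an integer $p\ge1$ and $\delta>0$ with the following property. Let $c,d$ be free selfadjoint elements of norm at most $M$ in a $C^*$-algebra with a faithful tracial state. If their means lie in $[-\delta,\delta]$ and the product of their variances is at most $r^2$, then $\|(cd)^p\|<1$.
\end{lemma}

\begin{proof}
Subtract the means from $c,d$ to get $c_0,d_0$, of norm at most $2M$. The algebra generated by $c,d$ acts on its $L^2$-space by left multiplication, and this representation preserves norms. The space is spanned by $1$ and the alternating products of centered polynomials in $c$ and in $d$. Let $\mathcal H$ be the closed span of the products that begin with a polynomial in $c$. By freeness, $1$ and the other products span $\mathcal H^\perp$. Also by freeness, $c_0$ maps $\mathcal H^\perp$ into $\mathcal H$, scaling norms by $\|c_0\|_2$, and $d_0$ maps $\mathcal H$ into $\mathcal H^\perp$, scaling norms by $\|d_0\|_2$. So, on $\mathcal H\oplus\mathcal H^\perp$,
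\[c_0d_0=\begin{pmatrix}*&v\\ v^*&0\end{pmatrix}\begin{pmatrix}0&w^*\\ w&*\end{pmatrix}=\begin{pmatrix}vw&*\\0&v^*w^*\end{pmatrix},\qquad \|v\|\,\|w\|\le r.\]
Hence $\|(c_0d_0)^p\|\le r^p+4M^2pr^{p-1}$, which is less than $1/2$ for a suitable $p$. Restoring the means changes this norm by at most $2p(2M)^{2p-1}\delta$, which is less than $1/2$ for a suitable $\delta$.
\end{proof}

We now deal with the spikes. The next proposition places no restriction on eigenvalues outside the limiting supports, other than boundedness. Note that the matrix $L(C,D)$ of \eqref{L} is invertible exactly when $I-CD$ is.

\begin{prop}\label{key}
Let $C_N,D_N$ be deterministic Hermitian matrices with uniformly bounded norms. Suppose that their eigenvalue distributions converge weakly to measures $\gamma_1,\gamma_2$ of mean zero whose variances have product less than $1$. Then, almost surely for all large $N$, the matrix $L(C_N,U_ND_NU_N^*)$ has $N$ positive and $N$ negative eigenvalues.
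\end{prop}

\begin{proof}
Fix $M>\sup_N\max(\|C_N\|,\|D_N\|)$. Let $t\in(0,1)$ be a continuity point of the quantile functions of $\gamma_1$ and $\gamma_2$; this excludes only countably many values. Put $J=\lceil tN\rceil$, and let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $C_N$. Then $\lambda_J$ converges to the $t$-quantile $q$ of $\gamma_1$.

Keeping the eigenvectors, replace $\lambda_1,\dots,\lambda_J$ by $J$ points spread evenly over $[\lambda_J,M]$. This gives a matrix $C_N^+\ge C_N$ with spectrum in $[\lambda_J,M]$. Its limiting distribution is obtained from $\gamma_1$ by spreading the lowest mass $t$ uniformly over $[q,M]$, so its support is the whole of $[q,M]$. Thus $C_N^+$ has no spikes. Define $D_N^+\ge D_N$ in the same way.

Choose $r\in(0,1)$ such that $r^2$ exceeds the product of the variances, and take $p,\delta$ from Lemma \ref{free}. As $t\to0$, the new limiting means and variances tend to the old ones, so we can fix $t$ for which that lemma applies. By Theorem \ref{cm}, almost surely for all large $N$,
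\[\|(C_N^+U_ND_N^+U_N^*)^p\|<1.\]
The product $C_N^+U_ND_N^+U_N^*$ then has spectral radius less than $1$, so $L(sC_N^+,sU_ND_N^+U_N^*)$ is invertible for all $s\in[0,1]$. It has $N$ negative eigenvalues at $s=0$, hence also at $s=1$. Since
\[L(C_N,U_ND_NU_N^*)\le L(C_N^+,U_ND_N^+U_N^*),\]
the matrix on the left has at least $N$ negative eigenvalues. Finally, $L(-C,-D)$ is conjugate to $-L(C,D)$ by $\diag(I,-I)$. The same argument for $-C_N,-D_N$ therefore gives at least $N$ positive eigenvalues.
\end{proof}

\section{Proof of the Main Results}

Write $\ind H$ for the number of negative eigenvalues of $H$. Recall that, for $S$ invertible, a Hermitian matrix $\left(\begin{smallmatrix}S&R\\R^*&T\end{smallmatrix}\right)$ is congruent to the direct sum of $S$ and its Schur complement $T-R^*S^{-1}R$. Its index is therefore the sum of their indices \cite{Ha}.

\begin{proof}[Proof of Theorem \ref{count}]
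Put $g=G(x)$, and evaluate $\omega_j$ and $\omega_j'$ at $x$. By \eqref{gap}, the matrices
\[C_N=g^{-1}(\omega_1-A_N)^{-1}-I,\qquad D_N=g^{-1}(\omega_2-B_N)^{-1}-I\]
are defined and uniformly bounded for large $N$, and their eigenvalue distributions converge. The limits have mean zero by \eqref{sub}. Differentiating \eqref{sub} gives
\[\frac{\omega_1'}{g^2}\int\frac{d\mu(t)}{(\omega_1-t)^2}=-\frac{G'(x)}{g^2}=\omega_1'+\omega_2'-1.\]
So the first limit has variance $(\omega_2'-1)/\omega_1'$, and by symmetry the second has variance $(\omega_1'-1)/\omega_2'$. Their product is less than $1$, and Proposition \ref{key} applies.

Let $P=(\omega_1-A_N)^{-1}$, $Q=U_N(\omega_2-B_N)^{-1}U_N^*$ and
\[H=\begin{pmatrix}P&0&I\\0&Q&-I\\ I&-I&g^{-1}I\end{pmatrix}.\]
The Schur complement of the block $g^{-1}I$ is $gL(C_N,U_ND_NU_N^*)$. Hence, almost surely for all large $N$, $H$ is invertible and
\[\ind H=N\one_{g<0}+N.\]
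The Schur complement of the block $\diag(P,Q)$ is $g^{-1}I-P^{-1}-Q^{-1}$, which equals $X_N-x$ by \eqref{sub}. Hence $x\notin\sigma(X_N)$ and
\[\ind H=n(A_N,\omega_1)+n(B_N,\omega_2)+N-n(X_N,x).\]
Comparing the two expressions gives \eqref{formula}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By independence and Fubini's theorem, we may take $A_N,B_N$ deterministic. Their norms are bounded. The spikes $\theta_i$ have no accumulation point outside $\supp(\mu)$, so every real $w\notin\supp(\mu)$ has a neighborhood in which, for large $N$, the only possible eigenvalue of $A_N$ is $w$, with multiplicity $\card\{i:\theta_i=w\}$. The same holds for $B_N$.

Take any $\rho\in\R\setminus K$ and define $k,\ell$ as in (b), so that $k=\ell=0$ if $\rho\notin K'$. We claim that, for each sufficiently small $h>0$, almost surely for all large $N$,
\begin{equation}\label{local}
X_N\text{ has exactly }k+\ell\text{ eigenvalues in }(\rho-h,\rho+h).
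\end{equation}
Indeed, $G$ is strictly decreasing near $\rho$. By Lemma \ref{omega} and the preceding paragraph, Theorem \ref{count} applies at $x=\rho\pm h$. We compare the right side of \eqref{formula} at $\rho-h$ and at $\rho+h$.

If $G(\rho)\ne0$, then $\omega_1,\omega_2$ are finite and strictly increasing near $\rho$. The first term drops by $k$, the second drops by $\ell$, and the third is unchanged. If $G(\rho)=0$, then exactly one of the two functions has a pole, say $\omega_1$, and so $k=0$. The second term still drops by $\ell$. Since $\omega_1$ increases on both sides of $\rho$, it jumps from $+\infty$ to $-\infty$, and the first term rises from $0$ to $N$. The third term falls from $0$ to $-N$ and cancels this. In both cases we obtain \eqref{local}.

A compact set disjoint from $K'$ is covered by finitely many intervals as in \eqref{local} with $k=\ell=0$. Almost surely, it therefore contains no eigenvalue of $X_N$ for large $N$. Applied to $[-R,R]\setminus K'_\varepsilon$, where $R=\sup_N(\|A_N\|+\|B_N\|)$, this proves (a). Applied to $[\rho-\varepsilon,\rho+\varepsilon]\setminus(\rho-h,\rho+h)$ with $h<\varepsilon$, it reduces (b) to \eqref{local}.
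\end{proof}

\section{Multiplicative Cases}

The proof of the main theorem is complete. In this section we show that Proposition \ref{key} also gives the two multiplicative theorems of \cite{T}. The models are as follows.
\begin{enumerate}[\indent {$-$}]
\item \emph{Positive model.} The measures $\mu,\nu\neq\delta_0$ have compact support in $[0,\infty)$, the spikes are positive, $A_N,B_N\ge0$, and $X_N=A_N^{1/2}U_NB_NU_N^*A_N^{1/2}$. Put $\Gamma=(0,\infty)$.
\item \emph{Unitary model.} The measures $\mu,\nu$ on $\T$ have nonzero first moments, the spikes lie in $\T$, the matrices $A_N,B_N$ are unitary, and $X_N=A_NU_NB_NU_N^*$. Put $\Gamma=\T$, and read intervals as arcs.
\end{enumerate}
Let $K=\supp(\mu\boxtimes\nu)$, $m_\mu(z)=\int t(z-t)^{-1}d\mu(t)$ and $m=m_{\mu\boxtimes\nu}$. Let $\omega_1,\omega_2$ now be the multiplicative subordination functions \cite{Bi,BB}, and set $u_j(z)=1/\omega_j(1/z)$. They satisfy
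\begin{equation}\label{msub}
m=m_\mu\circ u_1=m_\nu\circ u_2,\qquad u_1u_2=z(1+1/m).
\end{equation}
In particular, $G_\mu\circ u_1=mu_2/z$ and $G_\nu\circ u_2=mu_1/z$. In the positive model $u_j$ maps $\C^+$ into itself, and in the unitary model $|u_j(z)|\ge|z|$ for $|z|>1$.

Reflection and local inversion, as in Lemma \ref{omega}, give the following standard facts; see also \cite[Lemmas 3.2 and 3.3]{BBCF}. The functions $u_1,u_2$ extend meromorphically across $\Gamma\setminus K$, where they avoid $\supp(\mu)$ and $\supp(\nu)$ respectively. In the positive model they are real there with $u_j'>0$, apart from simple poles at zeros of $m$. In the unitary model they take values in $\T$, and $a_j=zu_j'/u_j\ge1$.

\begin{theorem}\label{mult}
In either model, assume hypotheses $1$--$4$ of Theorem \ref{main}, with spikes and matrices of the type just described. Then conclusions {\rm(a)} and {\rm(b)} hold, where $K'$, $k$ and $\ell$ are defined using $u_1,u_2$ on $\Gamma\setminus K$ in place of $\omega_1,\omega_2$.
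\end{theorem}

We may again take $A_N,B_N$ deterministic. It suffices to prove \eqref{local} for $\rho\in\Gamma\setminus K$, since the covering argument is unchanged. The origin causes no difficulty in the positive model: if $0\notin K$, then $0$ lies in neither $\supp(\mu)$ nor $\supp(\nu)$, so $X_N$ is bounded below by a positive constant for large $N$. As before, the analogue of \eqref{gap} holds at the endpoints of a small interval around $\rho$. We abbreviate $A=A_N$, $B=U_NB_NU_N^*$ and $X=X_N$.

\begin{proof}[Proof for the positive model]
Evaluate all functions at $x=\rho\pm h$. Since $m'<0$, we have $m\neq0$ there. Put $s=m/\sqrt x$ and
\[C=\frac{(u_1-A)^{-1}-G_\mu(u_1)}s,\qquad D=\frac{(u_2-B)^{-1}-G_\nu(u_2)}s.\]
Their limiting means are zero. Differentiating $G_\mu(u_1)=u_2/(u_1u_2-x)$ shows that $C$ has limiting variance $(u_2'-u_2/x)/u_1'$, and symmetrically for $D$. The product of these variances is
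\[1-\frac{(u_1u_2/x)'}{u_1'u_2'}=1+\frac{m'}{m^2u_1'u_2'}<1,\]
so Proposition \ref{key} applies. Let
\[Y=\begin{pmatrix}u_1-A&0\\0&u_2-B\end{pmatrix},\qquad \Omega=\begin{pmatrix}u_1&\sqrt x\\ \sqrt x&u_2\end{pmatrix},\qquad H=\begin{pmatrix}Y^{-1}&I_{2N}\\ I_{2N}&\Omega\otimes I_N\end{pmatrix}.\]
Since $\det\Omega=x/m$, the Schur complement of $\Omega\otimes I_N$ is $sL(C,D)$. The Schur complement of $Y^{-1}$ is $\left(\begin{smallmatrix}A&\sqrt x\\ \sqrt x&B\end{smallmatrix}\right)$, which is therefore invertible. It has determinant $\det(X-x)$ and index $N-n(X,x)$. For invertible $A$ this follows from $B-xA^{-1}=A^{-1/2}(X-x)A^{-1/2}$, and in general by continuity. Computing $\ind H$ in both ways gives $x\notin\sigma(X)$ and
\[n(X,x)=n(A,u_1)+n(B,u_2)-N\ind\Omega.\]
If $m(\rho)\ne0$, then $\ind\Omega$ is constant near $\rho$, and \eqref{local} follows. If $m(\rho)=0$, then $u_1u_2$ has a simple pole at $\rho$. One factor, say $u_1$, jumps from $+\infty$ to $-\infty$, while $u_2(\rho)$ is finite and nonzero. Thus $n(A,u_1)$ rises by $N$, and $\ind\Omega=\one_{u_1<0}+\one_{u_2-x/u_1<0}$ rises by $1$. These changes cancel, and \eqref{local} follows again.
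\end{proof}

\begin{proof}[Proof for the unitary model]
Evaluate all functions at an endpoint $z$ of a small arc around $\rho$. Here $\Re m=-1/2$, so $m(1+m)=-|m|^2$, and $\eta=m/(1+m)=z/(u_1u_2)$ lies in $\T\setminus\{1\}$. The Cayley transforms
\[C=\frac{A(u_1-A)^{-1}-m}{i|m|},\qquad D=\frac{B(u_2-B)^{-1}-m}{i|m|}\]
are Hermitian with limiting mean zero. By \eqref{msub}, $zm'=|m|^2(a_1+a_2-1)$. The limiting variance of $C$ is therefore $u_1m_\mu'(u_1)/|m|^2-1=(a_2-1)/a_1$, and that of $D$ is $(a_1-1)/a_2$. So Proposition \ref{key} applies.

The proof of that proposition joins $(C,D)$ to $(0,0)$ by two segments, meeting at $(C^+,D^+)$, along which $L$ is invertible. For the first segment, this holds because $L$ increases along it and has $N$ eigenvalues of each sign at both ends. Invert the Cayley transforms along this path, and use the identity
\[z-AB=m(u_1-A)(I-CD)(u_2-B),\]
which is checked by expanding (compare \cite{H}). We obtain a path of pairs of unitaries along which none of $A/u_1$, $B/u_2$, $AB/z$ has eigenvalue $1$, and at whose end all three equal $\eta I$.

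Let $\Theta(V)$ be the sum of the arguments, taken in $(0,2\pi)$, of the eigenvalues of $V$. Along the path, $\Theta(AB/z)-\Theta(A/u_1)-\Theta(B/u_2)$ is continuous, and determinants show that it is constant modulo $2\pi$. It is therefore constant, which gives
\begin{equation}\label{theta}
\Theta(X/z)=\Theta(A/u_1)+\Theta(B/u_2)-N\arg\eta.
\end{equation}
As $w$ runs counterclockwise through an arc, $\Theta(V/w)$ decreases at rate $N$ and jumps up by $2\pi$ for each eigenvalue of $V$ that is passed. Subtract \eqref{theta} at the two endpoints of our arc. The continuous contributions cancel because $\eta=z/(u_1u_2)$ never equals $1$, and the jumps give \eqref{local}.
\end{proof}

\section{Example and Further Work}

\begin{example}
Let $\mu=\nu=\frac12(\delta_{-1}+\delta_1)$ in the additive model. Then $K=[-2,2]$, and $\omega_1(x)=\omega_2(x)=\frac12(x+\sqrt{x^2-4})$ for $x>2$. Take $\theta_i=\tau_i=1+1/i$. For each $w>1$ that is not a spike, \eqref{formula} reads
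\[n(X_N,w+1/w)=n(A_N,w)+n(B_N,w).\]
So for each $i$, exactly two eigenvalues of $X_N$ tend to $2+\frac1{i(i+1)}$. Every outlier here is created by both matrices, which is the case that needs a separate step in \cite{T}.
\end{example}

Thompson \cite{T} asks what happens when the spikes accumulate away from the supports, or do not converge. For the additive model, the following approximate count holds in both situations.

\begin{cor}
Let $A_N,B_N$ be deterministic Hermitian matrices whose eigenvalue distributions converge weakly to compactly supported measures $\mu,\nu$. Let $x\in\R\setminus\supp(\mu\boxplus\nu)$ with $G(x)\ne0$, and let $\varepsilon>0$. Almost surely for all large $N$, the matrix $X_N=A_N+U_NB_NU_N^*$ satisfies
\[n(X_N,x+\varepsilon)\le n(A_N,\omega_1(x))+n(B_N,\omega_2(x))-N\one_{G(x)<0}\le n(X_N,x-\varepsilon).\]
\end{cor}

\begin{proof}
We may assume that $\varepsilon$ is smaller than $\dist(\omega_1(x),\supp(\mu))$ and $\dist(\omega_2(x),\supp(\nu))$. With $w=\omega_1(x)$, move the eigenvalues of $A_N$ in $(w-\varepsilon/2,w]$ to $w-\varepsilon/2$, and those in $(w,w+\varepsilon/2)$ to $w+\varepsilon/2$. Treat $B_N$ likewise. This preserves the limiting measures and the middle expression, and it changes $X_N$ by at most $\varepsilon$ in norm. Now apply Theorem \ref{count} and Weyl's inequality.
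\end{proof}

The argument keeps $x$ at a fixed distance from $K$. It gives no rate of convergence, and it does not describe outliers whose distance from $K$ shrinks with $N$. One could approach these questions by looking for a quantitative version of Proposition \ref{key}.

\begin{thebibliography}{99}

\bibitem{BS}
{\sc Bai, Z.~D., and Silverstein, J.~W.}
Exact separation of eigenvalues of large dimensional sample covariance matrices.
{\em Ann. Probab. 27} (1999), 1536--1555.

\bibitem{BB}
{\sc Belinschi, S.~T., and Bercovici, H.}
A new approach to subordination results in free probability.
{\em J. Anal. Math. 101} (2007), 357--365.

\bibitem{BBCF}
{\sc Belinschi, S.~T., Bercovici, H., Capitaine, M., and F\'evrier, M.}
Outliers in the spectrum of large deformed unitarily invariant models.
{\em Ann. Probab. 45} (2017), 3571--3625.

\bibitem{BGN}
{\sc Benaych-Georges, F., and Nadakuditi, R.~R.}
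The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices.
{\em Adv. Math. 227} (2011), 494--521.

\bibitem{Bi}
{\sc Biane, P.}
Processes with free increments.
{\em Math. Z. 227} (1998), 143--174.

\bibitem{CDFF}
{\sc Capitaine, M., Donati-Martin, C., F\'eral, D., and F\'evrier, M.}
Free convolution with a semicircular distribution and eigenvalues of spiked deformations of Wigner matrices.
{\em Electron. J. Probab. 16} (2011), 1750--1792.

\bibitem{CDG}
{\sc C\'ebron, G., Dahlqvist, A., and Gabriel, F.}
Freeness of type $B$ and conditional freeness for random matrices.
arXiv:2205.01926.

\bibitem{CM}
{\sc Collins, B., and Male, C.}
The strong asymptotic freeness of Haar and deterministic matrices.
{\em Ann. Sci. \'Ec. Norm. Sup\'er. (4) 47} (2014), 147--163.

\bibitem{H}
{\sc Haagerup, U.}
On Voiculescu's $R$- and $S$-transforms for free non-commuting random variables.
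In {\em Free probability theory (Waterloo, ON, 1995)}, Amer. Math. Soc., 1997, 127--148.

\bibitem{HL}
{\sc Haagerup, U., and Larsen, F.}
Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras.
{\em J. Funct. Anal. 176} (2000), 331--367.

\bibitem{Ha}
{\sc Haynsworth, E.~V.}
Determination of the inertia of a partitioned Hermitian matrix.
{\em Linear Algebra Appl. 1} (1968), 73--81.

\bibitem{Hu}
{\sc Huang, J.}
Mesoscopic perturbations of large random matrices.
arXiv:1412.4193.

\bibitem{Le}
{\sc Lehner, F.}
On the computation of spectra in free probability.
{\em J. Funct. Anal. 183} (2001), 451--471. arXiv:math/0008084.

\bibitem{S}
{\sc Speicher, R.}
Free convolution and the random sum of matrices.
{\em Publ. Res. Inst. Math. Sci. 29} (1993), 731--744.

\bibitem{T}
{\sc Thompson, B.}
The spectrum of large unitarily invariant models with increasingly many spikes.
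arXiv:1903.12557.

\bibitem{V91}
{\sc Voiculescu, D.}
Limit laws for random matrices and free products.
{\em Invent. Math. 104} (1991), 201--220.

\bibitem{V93}
{\sc Voiculescu, D.}
The analogues of entropy and of Fisher's information measure in free probability theory, I.
{\em Comm. Math. Phys. 155} (1993), 71--92.

\end{thebibliography}

\end{document}
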